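# Contextual Bandits with Approximately Low-Rank Rewards: Hidden Features Square the Price of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit with $m$ contexts and $n$ arms is described by a matrix of mean rewards, and low rank is a standard way to share information across its rows. We study the case in which this matrix is only within $\zeta$ of rank $r$, entry by entry, and neither factor is known. When the arm features are given, misspecification is known to cost about $\sqrt r\,\zeta$ per round. When they are hidden, general-purpose methods lose factors polynomial in the size of the matrix. We show that the correct cost is of order $r\zeta$. Our algorithm, FACE, has regret $\widetilde O(r^{5/2}\sqrt{(m+n)T})+O(r\zeta T)$, with no logarithms in the second term. It needs neither the value of $\zeta$ nor any assumption on incoherence, conditioning or the context distribution. A matching lower bound shows that $\Omega(r\zeta T)$ is necessary whenever the coefficient of $\sqrt{(m+n)T}$ is polynomial in $r$ and $\log(mnT)$. A cost of $O(\zeta)$ per round is attainable with a coefficient exponential in $r$, and this too is necessary. The results are statistical: FACE takes exponential time.

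## 1 Introduction

In a low-rank contextual bandit, the learner sees a context $i_t\in[m]$, chooses an arm $j_t\in[n]$, and receives a noisy reward with mean $A_{i_tj_t}$ [13, 14, 19]. In a recommendation system, contexts are users and arms are items. Treating users separately gives regret $O(\sqrt{mnT})$, which is vacuous until each user could have tried every item. A rank-$r$ matrix has only about $r(m+n)$ parameters, so one hopes to replace $mn$ by $\mathrm{poly}(r)(m+n)$.

Reward matrices are rarely of exactly low rank. Suppose that every entry of $A$ is within $\zeta$ of the corresponding entry of some rank-$r$ matrix. A natural guarantee on the regret is then
$$
R_T\le \mathsf W\sqrt{(m+n)T}+\mathsf P\,\zeta T. \tag{1}
$$
We call $\mathsf W$ the *overhead* and $\mathsf P$ the *price of misspecification*. Our question is how small the price can be when the overhead is polynomial in $r$ and $\log(mnT)$.

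If the arm factor is revealed, each context is a misspecified linear bandit in dimension $r$. The answer is then $\sqrt r$ up to logarithms, by Du et al. [7] and Lattimore, Szepesvári and Weisz [18]. With both factors hidden, the available tools give much less. Reduction to online regression has price $\sqrt n$, and the same factor appears in its overhead [9]. Linearizing around estimated factors [14] gives a linear bandit of dimension about $r(m+n)$, whose generic price is $\sqrt{r(m+n)}$. To our knowledge, it was open whether the price can be independent of $m$ and $n$.

The difficulty is that a low-regret learner can measure accurately only those entries that are already nearly optimal. These form a sparse, irregular bipartite graph that may have no short cycles. Errors can grow as estimates are passed along this graph, and they do not average out.

Our **main contributions** are as follows.

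- **Algorithm.** FACE completes an approximately low-rank matrix on an arbitrary set of entries, using queries in that set only. It freezes a representation built from a few anchor columns, imputes the other columns, and postpones the entries for which imputation would be unstable.

- **Regret guarantee.** Without knowing $\zeta$, FACE satisfies
$$
R_T\le \widetilde O\big(r^{5/2}\sqrt{(m+n)T}\big)+336\,r\zeta T .
$$

- **Lower bound.** Polynomial overhead forces a price of $\Omega(r)$, even if $\zeta$ is known. The optimal price is therefore $\Theta(r)$, the square of the price with known features. Allowing polylogarithmic factors of $mnT$ in the price does not lower the exponent of $r$.

- **Trade-off.** A constant price is achievable with overhead $2^{O(r)}$ times logarithms, and it requires overhead $2^{\Omega(r)}$.

## 2 Related Work

**Low-Rank Contextual Bandits.** The following results assume exact low rank. Jain and Pal [13] obtain a $T^{2/3}$ rate for incoherent matrices and a $\sqrt T$ rate at rank one. Clustered rows and other special structures are studied in [2, 19, 20, 23]. For general matrices, Lee et al. [19] prove regret $\widetilde O((m+n)^{1/(3r+2)}T^{(3r+1)/(3r+2)})$. The closest work is that of Jedra et al. [14], whose efficient algorithm has regret $\widetilde O(r^{5/4}(m+n)^{3/4}\sqrt T)$ for incoherent, well-conditioned matrices and nearly uniform contexts. They ask whether $\widetilde O(\sqrt{\mathrm{poly}(r)(m+n)T})$ is possible. Our upper bound has this form when $\zeta=0$, but our subject is the dependence on $\zeta$.

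**Misspecified Bandits.** The lower bounds of [7, 18] use nearly orthogonal feature vectors to hide one good arm. We use such vectors on both sides of the matrix, on a graph that makes two small inner products multiply.

**Completion and Imputation.** Reading a few columns and imputing the rest is the basis of adaptive completion [16] and cross approximation [22]. Both may read anywhere in the matrix. Dasarathy, Gattani and Jain [5] freeze an estimated representation and impute each action vector from a Bernoulli sample of its coordinates. We use this device for columns, with abstention taking the place of their incoherence assumption.

**Tools.** Lemma 1 combines known ideas: volumetric spanners [12], rectangular maximum volume [21], Barvinok's use of tensor powers [3], and the sampling lemma of [4, 11]. We also use barycentric spanners [1], boosting by filtering [10], phased elimination [8], and the grouping of contexts by frequency from [19]. Letting a few vertices determine a set that contains all exceptional edges is analogous to the graph container method [15].

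## 3 Problem Setup

**Reward model.** The unknown matrix is $A\in[-1,1]^{m\times n}$. We also call contexts *rows* and arms *columns*. In each of $T\ge2$ rounds, the context $i_t$ is drawn independently from an unknown distribution $\nu$. The learner sees $i_t$ and chooses $j_t$. The reward is an independent draw from a law determined by $(i_t,j_t)$, with mean $A_{i_tj_t}$ and $1$-sub-Gaussian centered part. The gaps and the regret are
$$
g_{ij}:=\max_{j'}A_{ij'}-A_{ij},\qquad R_T:=\mathbb E\sum_{t=1}^T g_{i_tj_t}.
$$

**Misspecification.** Define
$$
\zeta_r(A):=\min_{\operatorname{rank}P\le r}\ \max_{i,j}|A_{ij}-P_{ij}|\le 1 .
$$
The learner is given $m,n,r,T$. Nothing else is assumed about $A$.

**Synchronous model.** We first design the algorithm for the model of [13], in which every context plays one arm in every round. Appendix E converts it to random contexts.

**Notation.** Put $N:=m+n$ and $\iota:=\ln(2rmnT)$. The letter $C$ denotes absolute constants. The algorithm has an integer parameter $p\in[r]$, which determines
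$$
k:=2\binom{r+p-1}{p},\qquad \alpha:=k^{1/p}\in[1,2r].
$$
The main case is $p=1$, where $k=\alpha=2r$.

## 4 Our Algorithm: FACE

FACE (*Frozen-Anchor Completion and Elimination*) runs in epochs. Within an epoch, it repeatedly estimates the active entries and discards the poor ones. The estimates come from a procedure $\mathrm{Complete}(E,\eta,\beta)$, which queries entries of the active set $E$. It achieves accuracy $O(\alpha\eta)$ on all but a $\beta$ fraction of the rows, in expectation. Its queries are arranged in *sweeps*, each containing at most one query per row.

> **Algorithm 1: FACE (synchronous model)**
>
> Let $\pi_0:[m]\to[n]$ be arbitrary. Let $\Lambda_\star:=C\alpha^2rk^2\iota^{12}$, with $C$ sufficiently large. Epoch $e=1,2,\ldots$ lasts $\tau_e:=\lceil\Lambda_\star N/m\rceil4^e$ rounds.
>
> 1. Set $E_0:=[m]\times[n]$.
> 2. For levels $\ell=1,\ldots,e$:
>    - Set $\Delta_\ell:=2^{-\ell}$, $\eta_\ell:=\Delta_\ell/(7\alpha)$, $\beta_\ell:=2^{\ell-e}$ and $\kappa_\ell:=\lceil18\eta_\ell^{-2}\ln(2^{e+1}mn)\rceil$.
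>    - Compute $\widehat Y:=\mathrm{Complete}(E_{\ell-1},\eta_\ell,\beta_\ell)$. Answer a query by averaging $\kappa_\ell$ fresh rewards, and reuse the answer if the query recurs in this call. A sweep takes $\kappa_\ell$ rounds. Contexts with no new query play $\pi_{e-1}$.
>    - Let $E_\ell$ consist of the entries of $E_{\ell-1}$ whose estimate is within $2\Delta_\ell$ of the largest estimate in their row.
> 3. Play $\pi_{e-1}$ until the epoch ends. Let $\pi_e(i)$ be any $j$ with $(i,j)\in E_e$.

The rest of this section constructs Complete. Fix $\eta,\beta\in(0,1]$, and regard the answers to all possible queries as a fixed table $Y\in\mathbb R^{m\times n}$. Let
$$
\Gamma:=\Big(\tfrac{\eta}{6r}\mathbb Z\cap[-1,1]\Big)^r,\qquad |\Gamma|\le(13r/\eta)^r .
$$

**Definition 1.** The table is *$\eta$-structured* if there are $u_i\in[-2,2]^r$ and $v_j\in\Gamma$ such that $|Y_{ij}-\langle u_i,v_j\rangle|\le\eta$ for all $i,j$. A prediction at $(i,j)$ is *wrong* if it differs from $Y_{ij}$ by more than $6\alpha\eta$. An abstention is not wrong.

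### 4.1 Spanning by a Random Sample

Write $\operatorname{aco}(K):=\operatorname{conv}(K\cup-K)$, with $\operatorname{aco}(\emptyset):=\{0\}$. A family of sets *spans* $K$ if $K\subseteq\sqrt\alpha\operatorname{aco}(U)$, where $U$ is the union of the family. Vectors are treated as singletons.

**Lemma 1 (Few sets are unspanned).** *Consider a finite indexed family of nonempty compact subsets of $\mathbb R^r$.*

*(a) At most $k$ members are not spanned by the remaining members.*

*(b) If each member is sampled independently with probability $\rho>0$, the expected number of members not spanned by the sample is at most $k/\rho$.*

The lemma involves no condition number, which is why we need none. It is proved in Appendix A.

### 4.2 Imputing from Frozen Anchors

Let $E$ have at most $D$ entries in each column. Suppose that we have queried a set $S\subseteq E$, and also all entries of $E$ in the *anchor columns* $j_1,\ldots,j_f$. Repeated anchors are allowed. Put $S_j:=\{i:(i,j)\in S\}$.

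A *candidate* $h=(h_1,\ldots,h_f)\in\Gamma^f$ is a guess for the anchors' vectors. It confines the vector of row $i$ to
$$
U_i:=\big\{u\in[-2,2]^r:\ |Y_{ij_a}-\langle u,h_a\rangle|\le\eta\ \text{ whenever }(i,j_a)\in E\big\}.
$$
If this set is empty, replace it by $\{0\}$. Let $\hat u_i$ be its point of least norm, and let $Z_i:=U_i-\hat u_i$. Thus $\hat u_i$ is a frozen representation of row $i$, and $Z_i$ is its uncertainty.

Call $(i,j)\in E$ *stable* if $(\hat u_s)_{s\in S_j}$ spans $\hat u_i$ and $(Z_s)_{s\in S_j}$ spans $Z_i$. The *predictor of $h$* acts as follows.

- At a stable entry, it chooses by a fixed rule coefficients with $\hat u_i=\sum_{s\in S_j}c_s\hat u_s$ and $\sum_s|c_s|\le\sqrt\alpha$. It predicts $\sum_sc_sY_{sj}$.
- At the unstable entries of a column, it abstains if there are at most $D/4$ of them. Otherwise it predicts $0$ there.

Every predictor therefore abstains at most $D/4$ times per column.

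For a structured table, let $h^\star:=(v_{j_1},\ldots,v_{j_f})$. Say that row $s$ *covers* column $j$ if $v_j$ is spanned by the vectors $v_{j_a}$ with $(s,j_a)\in E$.

**Lemma 2 (Imputation error).** *Let $Y$ be $\eta$-structured. If every row in $S_j$ covers $j$, then the predictor of $h^\star$ is not wrong at any stable entry of column $j$.*

**Proof sketch.** At a sampled row, passing from the anchors to $v_j$ multiplies the uncertainty by $\sqrt\alpha$. Passing from the sampled rows to row $i$ multiplies it by $\sqrt\alpha$ again. Row $i$ itself need not cover $j$. See Appendix B.

### 4.3 Selecting the Anchors and the Candidate

We will need about $m/D$ anchors, up to factors of $k$ and logarithms. A candidate then has a description short enough to validate on about $m/D$ further columns. Each such column costs at most $D$ queries, so the degree $D$ cancels.

Let $B$ be the least positive integer with $2^{B/4}\ge8B^2mn/\beta$. Then $4\log_2(8m)\le B\le C\ln(2mn/\beta)$. For an integer $1\le D\le2m$, set
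$$
b:=\frac{\beta m}{8B^2},\qquad \gamma:=\frac1{8B},\qquad \rho:=\min\Big\{1,\frac{8k}{\gamma D}\Big\},
$$
$$
f:=\Big\lceil\frac{8k^2m}{\gamma^2D}\Big\rceil,\qquad f':=f\Big\lceil\frac{\ln|\Gamma|}{\gamma}\Big\rceil,\qquad V:=\Big\lceil\frac{2(f+f')DN}{b}\Big\rceil .
$$

The next procedure receives a set $E$ with at most $D$ entries per column and at most $nD/b$ entries per row. It also receives weights $w:E\to[0,1]$, where $w(i,j)$ can be computed once $Y_{ij}$ is queried. To *drop* a row is to delete its entries for the rest of the call to Complete.

> **Procedure $\mathrm{Fit}(E,w)$**
>
> 1. Make $V$ independent probes. A probe picks each entry of $E$ with probability $1/(nD)$, and otherwise picks nothing. Query the picked entries in one batch. Accept a probe of $(i,j)$ with probability $w(i,j)$.
> 2. The columns of the first $f$ accepted probes are the anchors. Those of the next $f'$ are the validation columns.
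> 3. Drop each row that has entries in more than $fD/b$ anchors, counted with multiplicity. Call the remaining set of entries $E'$.
> 4. Put each entry of $E'$ in $S$ independently with probability $\rho$. In three batches, query $S$, the entries of $E'$ in the anchors, and the entries of $E'$ in the validation columns.
> 5. Form the predictors of all $h\in\Gamma^f$ on $E'$. Return one that minimizes the number of validation columns containing a wrong prediction, counted with multiplicity.
>
> *Abort* if fewer than $f+f'$ probes are accepted, or before any batch that has more than $6V/b$ queries in one row. On aborting, return the predictor that outputs $0$ everywhere.

**Lemma 3 (Weighted error of one fit).** *For every table, Fit drops at most $b$ rows, uses at most $24V/b$ sweeps, and makes at most $3V$ queries in expectation. Let $W$ be the total weight of $E$. Let $X$ be the total weight of the surviving entries at which the returned predictor is wrong. If $Y$ is $\eta$-structured, then*
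$$
\mathbb EX\le W/B+b .
$$

**Proof sketch.** By Lemma 1(a), a fresh column fails to be covered by at most $mk/f$ of its rows in expectation. The sample $S$ usually misses these rows, so Lemma 2 applies to $h^\star$. Validation finds a candidate that is nearly as good. The full proof is in Appendix C.

### 4.4 Completing the Active Entries

One wrong entry can mislead a whole row, so a small fraction of errors is not enough. We reduce the number of errors by boosting, and then recurse on the abstentions.

> **Procedure $\mathrm{Complete}(E,\eta,\beta)$**
>
> Run the following stage for $D=2^{\lceil\log_2m\rceil},\ldots,2,1$.
>
> 1. Drop the rows with more than $nD/b$ entries in $E$.
> 2. For $t=0,\ldots,B-1$, run Fit on the surviving entries with weights
> $$w_t(i,j):=\min\{1,\,2^{L_t(i,j)-B/4}\}.$$
> Here $L_t(i,j)$ counts the wrong predictions at $(i,j)$ among the first $t$ predictors of this stage.
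> 3. *Settle* each surviving entry that received at least $B/2$ predictions: output their median and remove the entry from $E$.
>
> Output $0$ at all entries lost through dropped rows.

**Lemma 4 (Completion on an arbitrary set).** *Let $\Lambda:=Crk^2\ln^{10}(2rmn/(\eta\beta))$. For every $E$ and every table, Complete queries only entries of $E$. It makes at most $\Lambda N/\beta$ queries in expectation, and always uses at most $\Lambda N/(m\beta^2)$ sweeps. If $Y$ is $\eta$-structured, the expected number of rows containing a wrong output is at most $\beta m$.*

The proof is in Appendix D. Every prediction is made directly from queried values, so the tolerance $6\alpha\eta$ does not grow from stage to stage.

## 5 Regret Analysis

For random contexts, FACE groups the contexts by frequency and runs one copy of Algorithm 1 per group.

**Theorem 1 (FACE regret).** *For every $A$, $\nu$ and $p\in[r]$, with $\zeta:=\zeta_r(A)$,*
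$$
\mathbb E\sum_{t=1}^T\big(g_{i_tj_t}-168\,\alpha\zeta\big)_+\le C\,\alpha k\sqrt r\,\iota^9\sqrt{(m+n)T}. \tag{2}
$$
*In particular, $p=1$ gives*
$$
R_T\le Cr^{5/2}\iota^9\sqrt{(m+n)T}+336\,r\zeta T .
$$

**Interpretation.** The price does not depend on the size of the matrix, its spectrum or the horizon. The form (2) gives slightly more. If every nonzero gap is at least $336\alpha\zeta$, then $g_{ij}\le2(g_{ij}-168\alpha\zeta)_+$, and the regret has no linear term at all.

**Proof sketch.** Level $\ell$ of epoch $e$ fails on a $\beta_\ell$ fraction of the rows. These rows have already discarded all arms with gap above $O(\Delta_\ell)$, so the average damage is $O(\beta_\ell\Delta_\ell)=O(2^{-e})$. The level makes about $N/\beta_\ell$ queries. Each takes about $\Delta_\ell^{-2}$ pulls at gap $O(\Delta_\ell)$, for a total cost of about $N2^e$. Levels with $\eta_\ell<3\zeta$ may fail completely. By then the active gaps are $O(\alpha\zeta)$, and active sets only shrink. This is why $\zeta$ need not be known. Appendix E gives the details.

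## 6 Trading Overhead for Price

Raising $p$ enlarges the samples and makes each spanning step more accurate. We have $k\le2r^p$ and $\alpha\le11r/p$. For $p=r$ we have $k=\binom{2r}{r}\le4^r$, so $\alpha\le4$. Substituting in (2) gives the following.

**Corollary 1.** *For every $p\in[r]$, guarantee (1) holds with $\mathsf W=O(r^{p+3/2}\iota^9)$ and $\mathsf P=O(r/p)$. It also holds with $\mathsf W=O(4^r\sqrt r\,\iota^9)$ and $\mathsf P=672$.*

## 7 A Lower Bound: Hiding a Matching

The following bounds hold with uniform contexts and standard Gaussian noise, and the policy may know $\zeta$.

**Theorem 2 (Lower bound).**

*(a) For every $c\ge1$ and $\varepsilon\in(0,1]$ there is $c_0>0$ with the following property. For all sufficiently large $r$, there are $m,n,T$ and $\zeta>0$ with $\ln(mnT)\le r^\varepsilon$ such that every policy has*
$$
R_T\ge r^c\sqrt{(m+n)T}+c_0\,r\zeta T
$$
*on some instance with $\zeta_r(A)\le\zeta$.*

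*(b) For every $a\ge1$ there is $c_0>0$ such that the same statement holds with $\ln(mnT)\le r^3$ and*
$$
R_T\ge2^{c_0r}\sqrt{(m+n)T}+a\,\zeta T .
$$

On the instances in (a), an overhead of at most $(r\ln(mnT))^{c/2}$ is at most $r^c$, so the price is at least $c_0r$. This matches Theorem 1. Since $\varepsilon$ is arbitrary, a price of $r^{1-\delta}\operatorname{polylog}(mnT)$ is also impossible for every fixed $\delta>0$. Part (b) shows that the exponential overhead in Corollary 1 is needed for a constant price.

**Proof sketch.** A context is a pair $(x,M)$ and an arm is a pair $(y,M')$. Here $x,y$ come from a nearly orthogonal family in $\mathbb R^d$, and $M,M'$ are integer matrices. A penalty of rank six makes every pair expensive unless $M-M'=yx^\top$. For arbitrary vectors $\xi_i$ and $\omega_j$, the matrix with entries $\xi_i^\top(M-M')\omega_j$ has rank at most $2d$. On unpenalized pairs it equals $\langle\xi_i,y\rangle\langle x,\omega_j\rangle$. We can therefore approximate the indicator of any matching with error equal to a product of two inner products, each of order $1/\sqrt d$. See Appendix F.

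## 8 Discussion

With polynomial overhead, hiding the arm features raises the price of misspecification from about $\sqrt r$ to $\Theta(r)$. The two bounds give the same explanation: one factor $\sqrt r$ is lost on each side of the matrix.

Several questions remain. We have not optimized the overhead $r^{5/2}$ or its logarithms. The search over candidates takes exponential time, and we do not know whether our guarantee can be achieved efficiently. Our notion of misspecification is uniform over entries. Tolerating a few arbitrary rows would require a different treatment of the boosting step.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

[2] D. Baby and S. Pal. Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843.

[3] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

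[4] K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.

[5] G. Dasarathy, V. Gattani and L. Jain. Stochastic linear bandits with partially observed actions. arXiv preprint, 2026.

[6] R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.

[7] S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

[8] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[9] D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[10] Y. Freund. Boosting a weak learning algorithm by majority. *Inform. Comput.*, 1995.

[11] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 2001.

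[12] E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

[13] P. Jain and S. Pal. Online low rank matrix completion. arXiv:2209.03997.

[14] Y. Jedra, W. Réveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. *ICML*, 2024.

[15] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.

[16] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. *NeurIPS*, 2013.

[17] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[18] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[19] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore and C. Szepesvári. Context-lumpable stochastic bandits. *NeurIPS*, 2023.

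[20] C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

[21] A. Mikhalev and I. Oseledets. Rectangular maximum-volume submatrices and their applications. *Linear Algebra Appl.*, 2018.

[22] A. Osinsky and N. Zamarashkin. Pseudo-skeleton approximations with better accuracy estimates. *Linear Algebra Appl.*, 2018.

[23] S. Pal, A. Suggala, K. Shanmugam and P. Jain. Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.

# Appendices

We use two standard Chernoff bounds. If $Z$ is a sum of independent indicators, then
$$
\Pr(Z\le\mathbb EZ/2)\le\exp(-\mathbb EZ/8),\qquad \Pr(Z\ge z)\le2^{-z}\quad\text{for }z\ge6\,\mathbb EZ. \tag{3}
$$

## A Spanning: Proof of Lemma 1

**Part (a).** Let $K$ be the union of the family, and let $\phi(x):=x^{\otimes p}$. The span of $\phi(K)$ has dimension $d_0\le\binom{r+p-1}{p}=k/2$. If $d_0=0$, every member is $\{0\}$ and the claim is immediate.

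Otherwise, choose $x_1,\ldots,x_k\in K$, with repetition allowed, to maximize the determinant of
$$
G:=\sum_{a=1}^k\phi(x_a)\phi(x_a)^\top
$$
on that span. The maximum exists by compactness, and it is positive because $k\ge d_0$.

Fix $x\in K$ and put $\chi:=\phi(x)^\top G^{-1}\phi(x)$. Adding $x$ to the list gives a matrix $G'$ with $\det G'=(1+\chi)\det G$. The leverages $\phi(z)^\top G'^{-1}\phi(z)$ of the $k+1$ listed points sum to $d_0$, so one of them is at most $1/2$. Deleting that point leaves $k$ points with determinant at least $(1+\chi)\det G/2$. By maximality, $\chi\le1$.

For every $\theta\in\mathbb R^r$, Cauchy–Schwarz now gives
$$
\langle\theta,x\rangle^{2p}=\langle\phi(\theta),\phi(x)\rangle^2\le\chi\sum_a\langle\theta,x_a\rangle^{2p}\le k\max_a\langle\theta,x_a\rangle^{2p}.
$$
Hence $|\langle\theta,x\rangle|\le\sqrt\alpha\max_a|\langle\theta,x_a\rangle|$. By the separation theorem, $x\in\sqrt\alpha\operatorname{aco}\{x_1,\ldots,x_k\}$.

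For each $x_a$, choose one member that contains it. These at most $k$ members span every other member.

**Part (b).** Let $S$ be the set of sampled indices. Let $\mathcal U_s$ be the event that member $s$ is not spanned by the members indexed by $S\setminus\{s\}$. This event is independent of $\{s\in S\}$. By part (a) applied to the sample,
$$
\rho\sum_s\Pr(\mathcal U_s)=\mathbb E\,\#\{s\in S:\mathcal U_s\text{ holds}\}\le k.
$$
If the sample does not span member $s$, then $\mathcal U_s$ holds. The claim follows. ∎

## B Imputation Error: Proof of Lemma 2

Under $h^\star$ we have $u_i\in U_i$, so $u_i-\hat u_i\in Z_i$ for every row.

Let $s\in S_j$ and $z\in Z_s$. Since $z$ is a difference of two points of $U_s$, we have $|\langle z,v_{j_a}\rangle|\le2\eta$ whenever $(s,j_a)\in E$. As $s$ covers $j$,
$$
|\langle z,v_j\rangle|\le2\sqrt\alpha\,\eta. \tag{4}
$$
If $(i,j)$ is stable, these sets $Z_s$ span $Z_i$. So (4) gives $|\langle u_i-\hat u_i,v_j\rangle|\le2\alpha\eta$.

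Using $\hat u_i=\sum_sc_s\hat u_s$, write
$$
\begin{aligned}
Y_{ij}-\sum_sc_sY_{sj}={}&\big(Y_{ij}-\langle u_i,v_j\rangle\big)+\langle u_i-\hat u_i,v_j\rangle\\
&-\sum_sc_s\langle u_s-\hat u_s,v_j\rangle-\sum_sc_s\big(Y_{sj}-\langle u_s,v_j\rangle\big).
\end{aligned}
$$
The four terms are bounded in absolute value by $\eta$, $2\alpha\eta$, $2\alpha\eta$ and $\sqrt\alpha\,\eta$. These bounds sum to at most $6\alpha\eta$. ∎

## C Weighted Error: Proof of Lemma 3

Since $b\le m\le N$ and $D\le2m$, the parameters satisfy
$$
f\ge\frac4{\gamma^2},\qquad \frac{fD}{b}\ge\frac8{\gamma^2},\qquad V\ge2(f+f')D,\qquad V\ge\frac{16k^2N}{\gamma^2}\ge\rho nD. \tag{5}
$$

**Resources.** The anchors contain at most $fD$ entries, counted with multiplicity. So at most $b$ rows are dropped. There are at most four batches, each needing at most $6V/b$ sweeps. The expected number of queries is at most $V+\rho nD+(f+f')D\le3V$.

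For the error bound we may assume $W\ge b$, since $X\le W$ always holds. Define
$$
q(j):=\frac1W\sum_{i:(i,j)\in E}w(i,j).
$$
Couple Fit with an *ideal run* that never aborts and keeps probing until $f+f'$ probes are accepted. In the ideal run, the anchors and validation columns are independent draws from $q$. The two runs agree unless Fit aborts.

**Probability of aborting.** The expected number of acceptances among the first $V$ probes is $VW/(nD)\ge2(f+f')$. By (3) and (5), there are too few with probability at most $\exp(-f/4)\le\gamma$.

Now fix a row $i$. It has at most $nD/b$ entries. Its expected numbers of probes and of entries in $S$ are therefore each at most $V/b$. Let $q_i:=q\{j:(i,j)\in E\}$.

- If $q_i>2D/b$, the row survives Step 3 with probability at most $\exp(-fD/(4b))\le\exp(-2/\gamma^2)$.
- If $q_i\le2D/b$, the expected number of validation columns that meet the row is at most $2f'D/b\le V/b$.

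A count with mean at most $V/b$ exceeds $6V/b$ with probability at most $2^{-6V/b}\le\exp(-2/\gamma^2)$. So some row overloads a batch with probability at most $4m\exp(-2/\gamma^2)$. This is at most $\gamma$, because $1/\gamma\ge32\log_2(8m)$.

In total, Fit aborts with probability at most $2\gamma$.

**The true candidate.** Work in the ideal run. Given the anchors and $S$, let $\mathcal L(h)$ be the $q$-probability of the set of columns in which the predictor of $h$ makes a wrong prediction on $E'$. We claim that
$$
\mathbb E\,\mathcal L(h^\star)\le2\gamma. \tag{6}
$$

Draw an independent column $j=j_{f+1}$ from $q$. For each row $i$, apply Lemma 1(a) to the vectors $v_{j_a}$ with $a\le f+1$ and $(i,j_a)\in E$. Over all rows, at most $mk$ pairs $(i,a)$ have a vector that is not spanned by the others. The $f+1$ columns are exchangeable. Hence the expected number of rows $i$ with $(i,j)\in E$ that do not cover $j$ is at most $mk/(f+1)$.

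Dropping rows does not change whether a surviving row covers $j$. Each surviving row of column $j$ enters $S_j$ with probability $\rho$. Therefore
$$
\Pr(\text{some row of }S_j\text{ does not cover }j)\le\rho mk/f\le\gamma.
$$

Next, condition on the anchors and on $j$. This fixes $E'$ and all $\hat u_i$ and $Z_i$ under $h^\star$. Apply Lemma 1(b) to each of the two families $(\hat u_i)$ and $(Z_i)$, indexed by the rows with $(i,j)\in E'$. The expected number of unstable entries in column $j$ is at most $2k/\rho$. If $\rho<1$, this number exceeds $D/4$ with probability at most $8k/(\rho D)=\gamma$. If $\rho=1$, every entry is stable.

Outside these two events, the predictor abstains at the unstable entries and Lemma 2 applies to the stable ones. This proves (6).

**Validation.** Condition on the anchors and $S$. Let $\widehat{\mathcal L}(h)$ be the empirical version of $\mathcal L(h)$ on the validation columns. Since $1-\exp(-1)>1/2$, every candidate satisfies
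$$
\mathbb E\exp\big(f'(\mathcal L(h)/2-\widehat{\mathcal L}(h))\big)\le\exp(f'\mathcal L(h)/2)\,\big(1-\mathcal L(h)/2\big)^{f'}\le1.
$$
Summing over candidates and applying Jensen's inequality,
$$
\mathbb E\max_h\big(\mathcal L(h)/2-\widehat{\mathcal L}(h)\big)\le\frac{f\ln|\Gamma|}{f'}\le\gamma.
$$
The selected candidate $\hat h$ has $\widehat{\mathcal L}(\hat h)\le\widehat{\mathcal L}(h^\star)$. Removing the conditioning and using (6),
$$
\mathbb E\,\mathcal L(\hat h)\le2\gamma+2\,\mathbb E\,\mathcal L(h^\star)\le6\gamma.
$$

If Fit does not abort, then $X\le W\mathcal L(\hat h)$. If it aborts, then $X\le W$. Hence $\mathbb EX\le8\gamma W=W/B$. ∎

## D Completion: Proof of Lemma 4

**Progress.** We show by induction that stage $D$ starts with at most $D$ entries per column. This holds for the first stage. In stage $D$, the $B$ predictors together abstain at most $BD/4$ times in any column. An unsettled surviving entry has more than $B/2$ abstentions. So fewer than $D/2$ entries remain in each column, and none remain after the stage $D=1$.

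Step 1 drops at most $b$ rows, because $|E|\le nD$. After it, the input conditions of Fit hold throughout the stage.

**Errors.** Let $Y$ be $\eta$-structured and fix a stage. Let $W_t$ be the total of $w_t$ over the entries that survive the first $t$ calls to Fit. The choice of $B$ gives
$$
W_0\le mn2^{-B/4}\le b.
$$
A weight changes only after a wrong prediction, and then it at most doubles. Applying Lemma 3 conditionally on the past,
$$
\mathbb EW_{t+1}\le(1+1/B)\,\mathbb EW_t+b.
$$
It follows that $\mathbb EW_B\le3(B+1)b\le6Bb$.

Consider a settled entry with $L_B(i,j)<B/4$. A strict majority of its predictions lie within $6\alpha\eta$ of $Y_{ij}$, so their median does too. Every wrongly settled entry therefore has final weight $1$, and there are at most $W_B$ such entries.

The stage also drops at most $(B+1)b\le2Bb$ rows. There are at most $\log_2m+2\le B$ stages. So the expected number of rows that are dropped or receive a wrong output is at most $8B^2b=\beta m$.

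**Resources.** We have $fD\le Ck^2B^2m$ and $f'/f\le CrB\ln(13r/\eta)$. Hence
$$
V\le Crk^2B^5\ln(13r/\eta)\,N/\beta
$$
in every stage. There are at most $B^2$ calls to Fit. Each makes at most $3V$ queries in expectation and uses at most $24V/b=192B^2V/(\beta m)$ sweeps. Both bounds follow from $B\le C\ln(2mn/\beta)$. ∎

## E Regret: Proof of Theorem 1

Write $\bar g_{ij}:=(g_{ij}-168\alpha\zeta)_+$. We call the expected sum of $\bar g$ over all plays the *excess regret*.

### E.1 The tables are structured

Let $P$ attain $\zeta_r(A)$, so that $|P_{ij}|\le2$. Among the columns of $P$, choose a basis of its column space with maximum volume. By Cramer's rule, every column is a combination of the basis with coefficients in $[-1,1]$. After padding with zeros, we obtain
$$
P_{ij}=\langle u_i,v_j^0\rangle,\qquad u_i\in[-2,2]^r,\quad v_j^0\in[-1,1]^r .
$$
Rounding $v_j^0$ toward zero into $\Gamma$ changes each entry by at most $2r\cdot\eta/(6r)=\eta/3$. So if $\zeta\le\eta/3$, every table within $\eta/3$ of $A$ is $\eta$-structured.

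For each call to Complete, we may draw the whole table of empirical means in advance, independently of the past and of the procedure's randomness. By the choice of $\kappa_\ell$ and a union bound, this table is within $\eta_\ell/3$ of $A$ except with probability $2^{-e}$.

### E.2 The synchronous model

Run Algorithm 1 for $\tau\le T$ rounds. Epoch $e$ starts only if $4^{e-1}\le T$. Hence $e\le C\iota$, and every call to Complete has $\Lambda\le Crk^2\iota^{10}$. Also $\kappa_\ell\le C\alpha^2\iota/\Delta_\ell^2$ and $\Delta_\ell\beta_\ell=2^{-e}$. By Lemma 4, the calls in epoch $e$ take at most
$$
\sum_{\ell\le e}\frac{\kappa_\ell\Lambda N}{m\beta_\ell^2}\le\frac{\Lambda_\star N}{m}4^e\le\tau_e
$$
rounds, so the algorithm is well defined. For the analysis, we let the last epoch run to its end.

**Gaps of active entries.** Fix an epoch $e$. Call level $\ell$ *reliable* if $\Delta_\ell\ge21\alpha\zeta$, which is the same as $\zeta\le\eta_\ell/3$. Say that row $i$ *fails* at level $\ell$ if one of its estimates differs from the corresponding entry of $A$ by more than $\Delta_\ell$.

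We have $6\alpha\eta_\ell+\eta_\ell/3\le\Delta_\ell$. So Lemma 4 and Section E.1 bound the expected number of rows that fail at a reliable level by $(\beta_\ell+2^{-e})m\le2\beta_\ell m$. Define
$$
X_i:=\sum_{\ell\le e,\ \ell\text{ reliable}}8\Delta_\ell\,\mathbf 1\{i\text{ fails at level }\ell\}.
$$
Then
$$
\mathbb E\sum_iX_i\le16\,e\,m2^{-e}. \tag{7}
$$

We claim that for $0\le\ell\le e$,
$$
\bar g_{ij}\le4\cdot2^{-\ell}+X_i\qquad\text{for all }(i,j)\in E_\ell. \tag{8}
$$
Suppose first that row $i$ does not fail at any level up to $\ell$. Then its optimal arm survives, and every surviving arm has gap at most $4\cdot2^{-\ell}$. This includes $\ell=0$.

Otherwise, let $\ell'\le\ell$ be its first failure. Since $E_\ell\subseteq E_{\ell'-1}$, its active gaps are at most $8\Delta_{\ell'}$. If $\ell'$ is reliable, this is at most $X_i$. If not, it is less than $168\alpha\zeta$. This proves (8).

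**Cost of an epoch.** By (8), a pull that answers a level-$\ell$ query in row $i$ costs at most $8\Delta_\ell+X_i$. Each row plays $\tau_e$ times in the epoch. By Lemma 4 and (7), these pulls contribute at most
$$
\sum_{\ell\le e}8\Delta_\ell\kappa_\ell\frac{\Lambda N}{\beta_\ell}+16\,e\,m2^{-e}\tau_e\le C\iota\Lambda_\star N2^e .
$$
All other pulls follow $\pi_{e-1}$. Applying (7) and (8) to epoch $e-1$ gives
$$
\mathbb E\sum_i\bar g_{i,\pi_{e-1}(i)}\le(4+16e)\,m2^{-(e-1)}.
$$
This also holds for $e=1$, since gaps are at most $2$. So these pulls contribute at most $C\iota\Lambda_\star N2^e$ as well.

**Summation.** Let $e_\star$ be the last epoch. If $e_\star\ge2$, then $\tau\ge\tau_{e_\star-1}$, so $2^{e_\star}\le2\sqrt{m\tau/(\Lambda_\star N)}$. Summing over epochs bounds the excess regret by
$$
C\iota\sqrt{\Lambda_\star Nm\tau}\le C\alpha k\sqrt r\,\iota^7\sqrt{Nm\tau}. \tag{9}
$$
If $e_\star=1$, then $m\tau\le8\Lambda_\star N$, and the trivial bound $2m\tau$ implies (9).

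### E.3 Random contexts

We may assume $T\ge m$, since otherwise the trivial bound $2T$ suffices. Put $\theta:=1/\sqrt{mT}$. Play arbitrarily for the first $\lceil10\ln(2mT)/\theta\rceil$ rounds, or until the horizon ends. This costs at most $C\iota\sqrt{mT}$.

Let $\hat\nu$ be the empirical context distribution of these rounds. By Bernstein's inequality, with probability at least $1-1/T$,
$$
|\hat\nu_i-\nu_i|\le\tfrac12\max\{\nu_i,\theta\}\qquad\text{for all }i.
$$
The complementary event costs at most $2$ in expectation. Condition on a value of $\hat\nu$ that satisfies these inequalities.

Contexts with $\hat\nu_i<2\theta$ have $\nu_i\le4\theta$. Playing arbitrarily on them costs at most $8\sqrt{mT}$. Divide the other contexts into groups
$$
I_s:=\{i:\ \hat\nu_i\ge2\theta,\ \ 2^{-s-1}<\hat\nu_i\le2^{-s}\},\qquad s=0,1,\ldots
$$
At most $C\iota$ groups are nonempty. Each satisfies $|I_s|\le2^{s+1}$, and $2^{-s}/3\le\nu_i\le2\cdot2^{-s}$ for $i\in I_s$.

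Run a separate copy of Algorithm 1 on the rows of each nonempty group. Restricting to a set of rows cannot increase $\zeta_r$. For group $s$, one synchronous round corresponds to a block of $H_s:=\lceil3\cdot2^s\ln(2mT^2)\rceil$ actual rounds. Throughout a block, each context of $I_s$ plays the arm that its copy prescribes. Its first reward in the block is passed to the copy.

If a context is absent from a complete block of its group, play arbitrarily from then on. By a union bound, this has probability at most $1/T$, so it costs at most $2$. We may therefore analyze a coupled process in which any missing reward is supplied by an independent draw. In that process, each copy faces exactly the synchronous model.

The prescribed arms are fixed at the start of a block. Each context of $I_s$ then appears at most $2\cdot2^{-s}H_s\le C\iota$ times in expectation. The number of blocks is at most $\tau:=\lceil T/H_s\rceil$, and $|I_s|\tau\le T+m\le2T$. By (9), the group has excess regret at most
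$$
C\alpha k\sqrt r\,\iota^8\sqrt{NT}.
$$
Summing over groups proves (2). ∎

## F Proof of the Lower Bound

We prove a statement for a general family of vectors and then choose the family.

**Lemma 5.** *Let $d,s\ge1$ and $D\ge10$ be integers, and let $\mu\in(0,1)$. Suppose that $\mathcal X\subseteq\{-1,0,1\}^d$ consists of $D$ vectors with common squared norm $\sigma>0$, and that $|\langle x,x'\rangle|\le\mu\sigma$ for $x\ne x'$. Let $r\ge(2d)^s+6$. Then there are $m,n,T$ and $\zeta>0$ with*
$$
\ln(mnT)\le C\big((d^2+s)\ln(2d)+\ln D\big)
$$
*such that every policy has, on some instance with $\zeta_r(A)\le\zeta$,*
$$
R_T\ge\frac{\sqrt D}{350}\sqrt{(m+n)T}+\frac{\zeta T}{20\mu^{2s}} .
$$

### F.1 The instances

**The graph.** Put $L:=4d^2$. The contexts and arms are
$$
i=(x,M)\in\mathcal X\times\{2,\ldots,L-1\}^{d\times d},\qquad j=(y,M')\in\mathcal X\times\{1,\ldots,L\}^{d\times d}.
$$
Since $(1-2/L)^{d^2}\ge1/2$, we have $m\le n\le2m$. Call $(i,j)$ an *edge* if
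$$
M-M'=yx^\top .
$$
Each context has exactly one neighbor for each $y$. Each arm has at most one neighbor for each $x$.

**A penalty of rank six.** Put $K:=2L+1$. Define $z,z'\in\mathbb R^d$ by $z_a:=K^{d(a-1)}$ and $z'_a:=K^{a-1}$, and let
$$
Q_{ij}:=z^\top(M-M'-yx^\top)z'=z^\top Mz'-z^\top M'z'-\langle z,y\rangle\langle x,z'\rangle .
$$
The matrix $Q$ has rank at most three, so its entrywise square has rank at most six.

The entries of $M-M'-yx^\top$ are integers in $[-L,L]$, and they are the balanced base-$K$ digits of $Q_{ij}$. Thus $Q_{ij}$ is an integer that vanishes exactly on edges, and $|Q_{ij}|\le K^{d^2}/2$. With $\lambda:=K^{-2d^2}$, the penalty $\lambda Q_{ij}^2$ is zero on edges and lies in $[\lambda,1/4]$ elsewhere.

**Approximating a matching.** Let $\Sigma$ be any matching in the graph. If $i=(x,M)$ is matched to $j=(y,M')$, set $\xi_i:=y/\sigma$ and $\omega_j:=x/\sigma$. Give unmatched vertices the zero vector. For all pairs, define
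$$
\Psi_{ij}:=\big(\xi_i^\top(M-M')\omega_j\big)^s=\big(\langle M^\top\xi_i,\omega_j\rangle-\langle\xi_i,M'\omega_j\rangle\big)^s .
$$
The second expression shows that $\operatorname{rank}\Psi\le(2d)^s$. Since $\|\xi_i\|_1,\|\omega_j\|_1\le1$, the first shows that $|\Psi_{ij}|\le L^s$.

On an edge,
$$
\Psi_{ij}=\big(\langle\xi_i,y\rangle\langle x,\omega_j\rangle\big)^s .
$$
This equals $1$ if $(i,j)\in\Sigma$. Suppose instead that the edge is not in $\Sigma$. Any partner of $i$ then has a vector different from $y$, and any partner of $j$ has a vector different from $x$. Both inner products are at most $\mu$ in absolute value, so $|\Psi_{ij}|\le\mu^{2s}$.

**The rewards.** Set
$$
T:=\frac{(Dm)^3L^{4s}}{\lambda^2},\qquad \Delta:=\frac1{10}\sqrt{\frac{Dm}{T}}=\frac{\lambda}{10DmL^{2s}},\qquad \zeta:=\mu^{2s}\Delta .
$$
Then $T$ is an integer, and $\ln(mnT)$ satisfies the stated bound. Define
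$$
A^\Sigma_{ij}:=\begin{cases}\Delta\,\mathbf 1\{(i,j)\in\Sigma\}&\text{on edges},\\ \Delta\Psi_{ij}-\lambda Q_{ij}^2&\text{elsewhere}.\end{cases}
$$
This matrix is within $\zeta$ of the matrix $(\Delta\Psi_{ij}-\lambda Q_{ij}^2)$, whose rank is at most $(2d)^s+6\le r$. Its non-edge entries lie in $[-1,-\lambda/2]$. Every context has an edge, so every non-edge has gap at least $\lambda/2$. Contexts are uniform and the noise is standard Gaussian.

### F.2 Proof of Lemma 5

Fix a policy. We show that $R_T\ge\Delta T/10$ for some matching. We may assume that $R_T\le\Delta T$ for every matching. Then, on every instance, the expected number of non-edge pulls is at most $2\Delta T/\lambda$.

**A random matching.** Each context proposes to a uniformly random neighbor, independently of the others. Let $\Sigma$ consist of the proposals to arms that receive exactly one proposal.

Fix a context $i$ and condition on all other proposals. Let $\Sigma_0$ be the matching obtained from them by the same rule. Let $\Phi$ be the set of neighbors of $i$ that receive none of them. Each arm has at most $D$ neighbors, so before conditioning,
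$$
\mathbb E|\Phi|\ge D(1-1/D)^{D-1}\ge D/3. \tag{10}
$$
If $i$ proposes to $j\in\Phi$, the resulting matching is $\Sigma_0\cup\{(i,j)\}$. Write $\mathbb P_j$ for the law of the interaction under this matching, and $\mathbb P_0$ for the law under $\Sigma_0$.

**Information.** On edges, these two instances differ only at $(i,j)$, by $\Delta$. On non-edges they differ by at most $2\Delta L^s$. Let $T_{ij}$ count the pulls of $(i,j)$. The chain rule for relative entropy [17, Lemma 15.1] gives
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\Delta^2}{2}\mathbb E_0T_{ij}+2\Delta^2L^{2s}\cdot\frac{2\Delta T}{\lambda}=\frac{\Delta^2}{2}\mathbb E_0T_{ij}+\frac1{250}.
$$
Since $\sum_j\mathbb E_0T_{ij}=T/m$, the sum of these divergences over $\Phi$ is at most $D/200+D/250\le D/100$. By Pinsker's inequality and Cauchy–Schwarz,
$$
\sum_{j\in\Phi}\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\sqrt{\frac{D^2}{200}}\le\frac D{10}.
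$$

**Regret.** Let $a_t$ be the arm that the policy would choose in round $t$ if the context were $i$. It is a function of the earlier history and the policy's randomness, so it is independent of $i_t$. We have
$$
\sum_{j\in\Phi}\mathbb P_j(a_t\ne j)\ge|\Phi|-\sum_{j\in\Phi}\mathbb P_0(a_t=j)-\frac D{10}\ge|\Phi|-1-\frac D{10}.
$$
Under $\mathbb P_j$, every arm other than $j$ has gap at least $\Delta$ in context $i$. Average over the proposal of $i$, and then over the other proposals. By (10) and $D\ge10$, context $i$ contributes at least
$$
\frac{\Delta T}{m}\cdot\frac1D\Big(\frac D3-1-\frac D{10}\Big)\ge\frac{\Delta T}{10m}
$$
to the average regret. Summing over $i$ shows that some matching has $R_T\ge\Delta T/10$.

Finally, $m+n\le3m$ and the definitions of $\Delta$ and $\zeta$ give
$$
\frac{\Delta T}{20}=\frac{\sqrt{DmT}}{200}\ge\frac{\sqrt D}{350}\sqrt{(m+n)T},\qquad \frac{\Delta T}{20}=\frac{\zeta T}{20\mu^{2s}} .
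$$
Adding these proves the lemma. ∎

### F.3 Proof of Theorem 2

**Part (a).** Put $s:=\lceil3/\varepsilon\rceil$ and $h:=\lceil4cs\rceil$. Let $q$ be the largest prime with $(2q^2)^s+6\le r$. For large $r$ we have $q>h$, and Bertrand's postulate gives $r\le(9q^2)^s$.

We use the Reed–Solomon vectors of [6]. Let $d:=q^2$, and let $\mathcal X$ consist of the indicator vectors of the graphs, in $\mathbb F_q^2$, of all polynomials of degree at most $h$. Each has squared norm $q$, and two distinct ones have inner product at most $h$. So Lemma 5 applies with $D=q^{h+1}$ and $\mu=h/q$.

For large $r$,
$$
D\ge q\,(r/9^s)^{2c}\ge350^2r^{2c},\qquad \mu^{-2s}\ge\frac{r}{(9h^2)^s}.
$$
Moreover, $\ln(mnT)=O(q^4\ln q)$, with a constant depending only on $c$ and $\varepsilon$. For large $r$ this is at most $q^6\le r^{3/s}\le r^\varepsilon$. The claim follows with $c_0:=1/(20(9h^2)^s)$.

**Part (b).** Put $s:=1$, $d:=\lfloor(r-6)/2\rfloor$, $\mu^2:=1/(20a)$ and $D:=\lfloor\exp(\mu^2d/4)\rfloor$. Draw $D$ independent uniform vectors from $\{-1,1\}^d$. By Hoeffding's inequality, some pair has inner product exceeding $\mu d$ in absolute value with probability at most
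$$
D(D-1)\exp(-\mu^2d/2)<1.
$$
So a suitable family $\mathcal X$ exists.

In Lemma 5 the second term is now $a\zeta T$. For large $r$, we have $\sqrt D/350\ge2^{c_0r}$ with $c_0>0$ depending only on $a$, and $\ln(mnT)=O(r^2\ln r)\le r^3$. ∎
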